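\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\id}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\ent}{\mathrm{H}(S)}
\newcommand{\rate}{\frac{d\mathrm{H}(S)}{dt}}
\newcommand{\Hint}{H_{\rm int}}
\newcommand{\deff}{d_{\rm eff}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }

\begin{document}

\title{Optimal bounds on the time-averaged entropy rate\\ for couplings with non-degenerate gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hutter and Wehner showed that a random state of a system and a much larger environment is \emph{pretty lazy}: the entropy of the system changes slowly compared to the interaction strength. They also argued that equilibration should make entropy rates low on average over time. Here, we determine up to universal constants how far this dynamical statement can be pushed. Consider a system of dimension $d_S\ge3$, any finite environment, and any initial state of effective dimension at least $N$. For Hamiltonians with non-degenerate gaps, the largest possible infinite-time average of the absolute entropy rate is of order $N^{-1/2}\ln d_S+\min\{1,(d_S^2/N)^{1/4}\}$ in units of the interaction strength. For Hamiltonians without resonances of any order it is of order $N^{-1/2}\ln d_S+N^{-1/4}$. Explicit examples attain every term. For a system of $n$ qubits, low rates at most times are thus guaranteed exactly when $N\gg4^n$ in the first case, and exactly when $N\gg n^2$ in the second.
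\end{abstract}

A system $S$ that has reached equilibrium with its environment $E$ continues to interact with it. One nevertheless expects its von Neumann entropy $\ent=-\tr(\rho_S\ln\rho_S)$ to be nearly at rest. To make this precise, write the joint Hamiltonian as
\begin{align}\label{eq:H}
H_{SE}=H_S\otimes\id_E+\id_S\otimes H_E+\Hint\ .
\end{align}
The local terms cannot change $\ent$, so the natural unit for the \emph{entropy rate} $d\ent/dt$ is the interaction strength $\|\Hint\|_\infty$. In this unit the largest instantaneous rate is of order $\ln d_S$~\cite{bravyi}; see~\cite{vmv,stott} for the version with ancillas. At the other extreme are the \emph{lazy} states, whose rate vanishes for every coupling~\cite{lazy}.

Which of these extremes is the rule? Hutter and Wehner~\cite{hw} answered this for states drawn from a unitarily invariant measure. If $d_E\gg d_S^3$ and $d_S$ is not too small, most such states have a low rate for every coupling. The states visited by an actual trajectory are not distributed in this way, since their energy populations never change. In their closing discussion, Hutter and Wehner therefore turn to averages over time. These are governed by the \emph{effective dimension}
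\begin{align}
\deff=\Big(\sum_jp_j^2\Big)^{-1},
\end{align}
where $p_j$ is the population of the $j$-th distinct energy $E_j$ of $H_{SE}$~\cite{reimann,lpsw1,short}. Let $\E_t$ denote the infinite-time average. Linden, Popescu, Short and Winter~\cite{lpsw2} proved that, if the energy gaps are non-degenerate,
\begin{align}\label{eq:lpsw}
\E_t\left\|\frac{d\rho_S}{dt}\right\|_1\le2\,\|H_S\otimes\id_E+\Hint\|_\infty\sqrt{d_S^3/\deff}\ .
\end{align}
It is argued in~\cite{hw} that Fannes' inequality then makes the entropy rate low on average as well.

This leaves three issues. First, Fannes' inequality is not a Lipschitz bound, and so does not control a derivative. Second, as pointed out in~\cite{hw}, the unit in~\eqref{eq:lpsw} contains $H_S$, which at weak coupling is far larger than $\Hint$. Third, the condition $\deff\gg d_S^3$ can only hold if $S$ contains less than a third of all qubits. Related work treats the speed of the purity and the relative purity~\cite{gogolin,pires}, and the size of the fluctuations of the entropy itself~\cite{chr,llt}. We are not aware of an earlier result that gives the optimal time-averaged rate of the von Neumann entropy. How large must $\deff$ really be, and how low does the rate then become?

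\section*{Result}

Here, we answer both questions up to universal constants. All Hilbert spaces are finite-dimensional. We say that $H_{SE}$ has \emph{non-degenerate gaps} if $E_j+E_k=E_l+E_m$ implies $\{j,k\}=\{l,m\}$. We call it \emph{non-resonant} if $\sum_jn_jE_j\neq0$ for all integers $n_j$ that sum to zero and are not all zero. The second property implies the first, and holds for Lebesgue almost every Hamiltonian. Throughout, $c$ and $C$ denote positive universal constants.

\begin{theorem}\label{thm:gaps}
Let $d_S\ge3$ and $N\ge1$, and put
\begin{align}
\varepsilon=\frac{\ln d_S}{\sqrt N}+\min\Big\{1,\Big(\frac{d_S^2}{N}\Big)^{1/4}\Big\}\ .
\end{align}
For every environment, every $H_{SE}$ with non-degenerate gaps, and every pure or mixed initial state with $\deff\ge N$,
\begin{align}\label{eq:upper}
\Big(\E_t\Big|\rate\Big|^2\Big)^{1/2}\le C\,\|\Hint\|_\infty\,\varepsilon\ ,
\end{align}
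where one may take $C=7$. Conversely, there are an environment, an $H_{SE}$ with non-degenerate gaps and $\Hint\ne0$, and a pure initial state with $\deff\ge N$, such that
\begin{align}\label{eq:lower}
\E_t\Big|\rate\Big|\ge c\,\|\Hint\|_\infty\,\varepsilon\ .
\end{align}
\end{theorem}

\begin{theorem}\label{thm:generic}
Let $d_S\ge3$ and $N\ge1$. Within the class of non-resonant Hamiltonians, both statements of Theorem~\ref{thm:gaps} hold, with other universal constants, for
\begin{align}
\varepsilon=\frac{\ln d_S}{\sqrt N}+\frac1{N^{1/4}}\ .
\end{align}
\end{theorem}

By Chebyshev's inequality, the absolute rate exceeds $C\|\Hint\|_\infty\varepsilon/\sqrt\delta$ for at most a fraction $\delta$ of all times. For a non-resonant Hamiltonian, the rate is therefore low at most times as soon as $\deff\gg\ln^2d_S$. The system may be as large as the environment, and $\rho_S$ itself need not equilibrate. With non-degenerate gaps alone, $\deff\ge\ln^2d_S$ already brings the average rate down from order $\ln d_S$ to a constant. The worst case then stays at a constant until $\deff$ reaches $d_S^2$. We will see that two large spins with an Ising coupling, started in a product state, lie at the far end of this plateau.

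Note also the fourth root. In contrast to~\eqref{eq:lpsw}, no bound of the form $f(d_S)\|\Hint\|_\infty/\sqrt{\deff}$ can hold, even for a qutrit and non-resonant Hamiltonians.

The decomposition~\eqref{eq:H} is not unique. The upper bounds hold for every choice. The lower bounds are proved for one choice, and hence hold for the choice that minimizes $\|\Hint\|_\infty$. Requiring $\Hint$ to have vanishing partial traces costs at most a factor of $4$.

\section*{Proof}

We proceed in three steps. First, we show that the entropy rate is close to the expectation value of a time-independent observable. Second, we show that without resonances the remainder hardly fluctuates. Third, we construct the examples. Three auxiliary lemmas are proved in the appendix.

\head{The rate as an inner product:}
Write $d=d_S$ and $V=\Hint$. For the upper bounds we rescale so that $\|V\|_\infty=1$. We may take the state to be pure, since adding a purifying system to $E$ changes none of $E_j$, $p_j$ and $\|V\|_\infty$. We identify vectors of $SE$ with $d\times d_E$ matrices, with inner product $\langle X,Y\rangle=\tr X^\dagger Y$ and norm $\|\cdot\|_2$. Operators on $SE$, such as $V$, become linear maps on matrices. The state at time $t$ is
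\begin{align}
X=\sum_jz_jA_j\ ,\qquad z_j=e^{-iE_jt}\ ,\qquad\langle A_j,A_k\rangle=p_j\delta_{jk}\ ,
\end{align}
and $\rho_S=XX^\dagger$. Since $x^2\ln x^2$ is continuously differentiable, so is the entropy as a function of $X$. Its gradient is $-2F(X)-2X$, where $F(X)=\ln(XX^\dagger)X$ and $0\ln0=0$. This gives the usual formula~\cite{bravyi,lazy}
\begin{align}\label{eq:rate}
\rate=2\im\langle H_{SE}X,F(X)\rangle=2\im\langle VX,F(X)\rangle\ .
\end{align}

On continuous functions of $z=(z_j)$, the time average equals the Haar average $\E$ over the closure of the trajectory $z(t)$, which is a compact group. We write $\|u\|_{L^2}=(\E|u|^2)^{1/2}$ and $\sd(u)=\|u-\E u\|_{L^2}$. The functions $z_j$ are orthonormal. For non-degenerate gaps, so are the functions $\bar z_jz_k$ with $j\ne k$. Since the entropy is bounded, its rate has mean zero, and thus
\begin{align}\label{eq:sd}
\Big\|\rate\Big\|_{L^2}\le2\sd\big(\langle VX,F(X)\rangle\big)\ .
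\end{align}
We will use Short's version~\cite[Theorem 1]{short} of Reimann's bound~\cite{reimann}: for non-degenerate gaps and any fixed operator $O$, not necessarily Hermitian,
\begin{align}\label{eq:short}
\sd\big(\langle X,OX\rangle\big)\le\|O\|_\infty/\sqrt{\deff}\ .
\end{align}

\head{Small systems:}
Let $\omega=\E\rho_{SE}$ and $\tilde\omega=\omega_S+N^{-1/2}\id_S$. Let $r_a,\ket{u_a}$ and $s_b,\ket{v_b}$ be the eigenvalues and eigenvectors of $\rho_S$ and $\tilde\omega$. From $x\ln^2x\le(x-1)^2$ we obtain
\begin{align}
\|F(X)-(\ln\tilde\omega)X\|_2^2
&=\sum_{a,b}|\langle u_a|v_b\rangle|^2\,r_a\ln^2\frac{r_a}{s_b}\nonumber\\
&\le\sum_{a,b}|\langle u_a|v_b\rangle|^2\frac{(r_a-s_b)^2}{s_b}\le\sqrt N\,\|\rho_S-\tilde\omega\|_2^2\ .\label{eq:chi}
\end{align}
Expanding $\rho_S$ in an orthogonal basis of $d^2$ unitaries and using~\eqref{eq:short} gives $\E\|\rho_S-\omega_S\|_2^2\le d/N$, as in~\cite{short}. Hence $\E\|\rho_S-\tilde\omega\|_2^2\le2d/N$, and the mean of~\eqref{eq:chi} is at most $2d/\sqrt N$. Furthermore, $\|\ln\tilde\omega\|_\infty\le\max\{\ln2,\frac12\ln N\}\le N^{1/4}$. Combining~\eqref{eq:sd} with~\eqref{eq:short} for $O=V(\ln\tilde\omega\otimes\id_E)$ yields
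\begin{align}\label{eq:small}
\Big\|\rate\Big\|_{L^2}\le2\big(\sqrt{2d}+1\big)N^{-1/4}\le4\,(d^2/N)^{1/4}\ .
\end{align}

\head{Systems of any size:}
If $S$ is large, $\rho_S$ can be far from $\omega_S$ at all times. The right substitute for $\ln\rho_S$ then involves both marginals of $\omega$. For a matrix $A$, define a positive operator $R_A$ and a seminorm by
\begin{align}
R_AZ=AA^\dagger Z+ZA^\dagger A\ ,\qquad\|Z\|_A^2=\langle Z,R_AZ\rangle=\|A^\dagger Z\|_2^2+\|ZA^\dagger\|_2^2\ .
\end{align}
Note that $\|Z\|_A^2\le2\|Z\|_\infty^2\|A\|_2^2$ and $\|Z\|_2^2\le d\|Z\|_\infty^2$. We put
\begin{align}
M=\sum_jR_{A_j}+\frac{\id}{d}=\omega_S\otimes\id_E+\id_S\otimes\omega_E+\frac{\id}{d}\ .
\end{align}
The spectrum of $M$ lies in $[1/d,3]$, so $\|\ln M\|_\infty\le\ln d$.

We compare the two logarithms by comparing complex powers and differentiating. This is the method behind the commutator estimates of interpolation theory~\cite{rw,kalton}. The row and column sums in $M$ are those of the noncommutative Khintchine inequality~\cite{lpp}. Let $f_\alpha(X)=X|X|^\alpha$, where $|X|=(X^\dagger X)^{1/2}$ and powers are taken on the support. Then $f_0(X)=X$, and the derivative at $\alpha=0$ is $F(X)/2$.

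\begin{lemma}\label{lem:strip}
Let $g(\alpha)$ be a random function on the strip $|\re\alpha|\le1$ that is uniformly bounded, continuous, and analytic in the interior.
\begin{enumerate}
\item[(a)] If $\|g(\pm1+iy)\|_{L^2}\le b$ for all real $y$, then $\|g'(0)\|_{L^2}\le b$.
\item[(b)] If $\|g(\pm1+iy)\|_{L^2}\le b(1+|y|)$ and $\|g(iy)\|_{L^2}\le a(1+|y|)$ for all real $y$, where $0<a\le b$, then $\|g'(0)\|_{L^2}\le8a\,(1+\ln(b/a))$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:edge}
Assume non-degenerate gaps. Let $Y=\sum_kz_kB_k$ with fixed matrices $B_k$, and let
\begin{align}
g(\alpha)=\langle Y,M^{-\alpha/2}f_\alpha(X)\rangle\ .
\end{align}
Then $\|g(\alpha)\|_{L^2}^2\le3\sum_k\|B_k\|_2^2$ whenever $\re\alpha=\pm1$.
\end{lemma}

\begin{proof}
If $\re\alpha=-1$, then $U=f_\alpha(X)$ is a partial isometry, so $\langle U,MU\rangle\le3$. Hence $|g(\alpha)|^2\le3\|Y\|_2^2$, and $\E\|Y\|_2^2=\sum_k\|B_k\|_2^2$.

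If $\re\alpha=1$, put $C_k=M^{-\bar\alpha/2}B_k$. Expanding $Y$ and the first factor of $X|X|^\alpha$ gives
\begin{align}
g(\alpha)=\Big\langle\sum_{j\ne k}\bar z_jz_kA_j^\dagger C_k,\ |X|^\alpha\Big\rangle+\sum_k\big\langle C_k|X|^{\bar\alpha},A_k\big\rangle\ .
\end{align}
Since $\||X|^\alpha\|_2=1$ and the $\bar z_jz_k$ are orthonormal, the first term has mean square at most $\sum_{j,k}\|A_j^\dagger C_k\|_2^2$. By Cauchy--Schwarz, the squared modulus of the second term is at most $\sum_k\|C_kX^\dagger\|_2^2$, whose mean is $\sum_{j,k}\|C_kA_j^\dagger\|_2^2$. Therefore
\[
\|g(\alpha)\|_{L^2}^2\le2\sum_k\langle C_k,MC_k\rangle=2\sum_k\|B_k\|_2^2\ .\qedhere
\]
\end{proof}

Now take $B_k=VA_k$. Then $2g'(0)$ is the remainder
\begin{align}
u=\langle VX,F(X)-(\ln M)X\rangle\ ,
\end{align}
and the two lemmas give $\|u\|_{L^2}\le2\sqrt3$. By~\eqref{eq:sd}, and by~\eqref{eq:short} for $O=V\ln M$,
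\begin{align}\label{eq:large}
\Big\|\rate\Big\|_{L^2}\le\frac{2\ln d}{\sqrt N}+2\sd(u)\le\frac{2\ln d}{\sqrt N}+4\sqrt3\ .
\end{align}
Together with~\eqref{eq:small}, this proves the upper bound of Theorem~\ref{thm:gaps}.

\head{Non-resonant Hamiltonians:}
After adding a suitable constant to $H_{SE}$, the energies are linearly independent over $\mathbb Q$. By Kronecker's theorem the $z_j$ are then independent and uniform on the circle. In view of~\eqref{eq:large}, we have to show that $\sd(u)\le CN^{-1/4}$. We need the following continuity estimates.

\begin{lemma}\label{lem:powers}
Let $X,X',Z$ be matrices of the same shape. Put $\Delta=f_\alpha(X')-f_\alpha(X)$ and $\kappa=4(1+|\im\alpha|)$. Then
\begin{align}
\|\Delta\|_2&\le\kappa\,\|X'-X\|_2&&\text{if }\re\alpha=0\ ,\label{eq:p0}\\
\|\Delta\|_X&\le\kappa\,\|X'-X\|_2&&\text{if }\re\alpha=-1\ ,\label{eq:pm}\\
|\langle Z,\Delta\rangle|&\le\kappa\,\|X'-X\|_2\,\big(\|Z\|_X+\|Z\|_{X'}\big)&&\text{if }\re\alpha=1\ .\label{eq:pp}
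\end{align}
\end{lemma}

All populations satisfy $p_j\le N^{-1/2}$. For $m\ge0$ let
\begin{align}
q_m=2^{-m}N^{-1/2}\ ,\qquad I_m=\{j:q_m/2<p_j\le q_m\}\ .
\end{align}
Let $\E_m$ be the conditional expectation given the phases in $I_{\le m}=I_0\cup\dots\cup I_m$, with $\E_{-1}=\E$, and let $\D_m=\E_m-\E_{m-1}$. The $\D_m$ are mutually orthogonal projections, and
\begin{align}\label{eq:mart}
\sd(u)^2=\sum_{m\ge0}\|\D_mu\|_{L^2}^2\ .
\end{align}
Suppose that a function $v$ changes by at most $\Lambda\|X'-X\|_2$ when only the phases in $I_m$ are changed. Since the $A_j$ are orthogonal, $v$ is $\Lambda\sqrt{q_m}$-Lipschitz in the corresponding angles. On a product of circles, the variance of a real function is at most the mean square of its gradient. Applying this to $\re v$ and $\im v$, and then applying the contraction $\E_m$, we get
\begin{align}\label{eq:poincare}
\|\D_mv\|_{L^2}\le\Lambda\sqrt{2q_m}\ .
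\end{align}

Fix $m$ with $I_m\ne\emptyset$. Split $X=X_0+X_1$, where $X_1=\sum_{j\in I_{\le m}}z_jA_j$. The weight of $X_1$ is
\begin{align}\label{eq:W}
W=\|X_1\|_2^2=\sum_{j\in I_{\le m}}p_j\le\frac2{q_m}\sum_jp_j^2\le2\cdot4^mq_m\ .
\end{align}
We use a second reference operator, in which only the phases of $X_1$ have been averaged:
\begin{align}
M_0=R_{X_0}+\sum_{j\in I_{\le m}}R_{A_j}+\frac Wd\,\id\ .
\end{align}
Define $g=g_0+g_1$ by
\begin{align}
g_0(\alpha)=\big\langle VX_0,M_0^{-\alpha/2}\big(f_\alpha(X)-f_\alpha(X_0)\big)\big\rangle\ ,\qquad
g_1(\alpha)=\big\langle VX_1,M^{-\alpha/2}f_\alpha(X)\big\rangle\ .
\end{align}
Differentiating at zero gives
\begin{align}
u-2g'(0)=\langle VX_0,F(X_0)-(\ln M)X_0\rangle+\langle VX_0,(\ln M_0-\ln M)X_1\rangle\ .
\end{align}
The first term on the right does not depend on the phases in $I_{\le m}$. The second is odd under $X_0\mapsto-X_0$. Both are therefore annihilated by $\D_m$, and
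\begin{align}\label{eq:Du}
\D_mu=2\,\D_mg'(0)\ .
\end{align}

Let us bound $\D_mg$ on the three lines that appear in Lemma~\ref{lem:strip}(b), writing $y=\im\alpha$. On the line $\re\alpha=0$ the powers of $M$ and $M_0$ are unitary. Neither $M_0$ nor $X_0$ depends on the phases in $I_m$. By~\eqref{eq:p0}, we may thus use~\eqref{eq:poincare} for $g(iy)$ with $\Lambda=1+2\kappa\le10(1+|y|)$.

On the lines $\re\alpha=\pm1$, Lemma~\ref{lem:edge} gives $\|g_1\|_{L^2}\le\sqrt{3W}$. To treat $g_0$, put $\Delta=f_\alpha(X)-f_\alpha(X_0)$. If $\re\alpha=-1$, then $\|\Delta\|_\infty\le2$, and~\eqref{eq:pm} gives
\begin{align}
|g_0|^2\le\langle\Delta,M_0\Delta\rangle\le\|\Delta\|_{X_0}^2+12W\le4\kappa^2W\ .
\end{align}
If $\re\alpha=1$, put $Z=M_0^{-\bar\alpha/2}VX_0$. This matrix does not depend on the phases of $X_1$, and $\langle Z,M_0Z\rangle\le1$. We have $R_{X_0}\le M_0$, and the average of $R_X$ over the phases of $X_1$ is also at most $M_0$. Hence $\|Z\|_{X_0}\le1$ and $\E\|Z\|_X^2\le1$, and~\eqref{eq:pp} again gives $\|g_0\|_{L^2}\le2\kappa\sqrt W$. On both lines we conclude that $\|\D_mg\|_{L^2}\le10(1+|y|)\sqrt W$.

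By~\eqref{eq:W}, Lemma~\ref{lem:strip}(b) now applies to $\D_mg$ with $a=10\sqrt{2q_m}$ and $b=2^ma$. With~\eqref{eq:mart} and~\eqref{eq:Du} we find
\begin{align}
\sd(u)^2\le C\sum_{m\ge0}(1+m)^2\,2^{-m}N^{-1/2}\ .
\end{align}
The series converges, which proves the upper bound of Theorem~\ref{thm:generic}.

\head{Building examples:}
The examples for~\eqref{eq:lower} consist of a moving part of weight $w$ and a stationary part. The stationary part is spread over so many levels that it does not limit $\deff$. The point is that a weak interaction can hold it in place against a large $H_S$, provided that $H_S$ only acts on levels of $S$ that are rarely occupied.

The ingredients are a number $0<w\le\frac12$, an operator $\sigma\ge0$ on $S$ with $\tr\sigma=1-w$, and a Hamiltonian $H_S\otimes\id+V'$ on $S$ and an auxiliary system $E'$. We also need orthonormal eigenvectors $\ket{\phi_1},\dots,\ket{\phi_K}$ of this Hamiltonian with eigenvalues $k_j\cdot\nu$, where the $k_j$ are integer vectors and $\nu$ is a real vector. For a vector of angles $\theta$, let $\tau(\theta)$ be the marginal on $S$ of $K^{-1/2}\sum_je^{ik_j\cdot\theta}\ket{\phi_j}$. Let $s(\theta)$ be the entropy of $\sigma+w\tau(\theta)$, and put
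\begin{align}
r=\E_\theta|\nu\cdot\nabla s(\theta)|\ ,\qquad J=\max\Big\{\|V'\|_\infty,\sqrt{2\tr(\sigma H_S^2)}\Big\}\ ,
\end{align}
where $\theta$ is uniformly distributed.

\begin{lemma}\label{lem:build}
Suppose that $w^2/K<1/N$, and that $k_j+k_l=k_{j'}+k_{l'}$ implies $\{j,l\}=\{j',l'\}$. For every $\eta>0$ there are an environment, an $H_{SE}$ with non-degenerate gaps, and a pure initial state such that
\begin{align}
\deff\ge N\ ,\qquad\|\Hint\|_\infty\le J+\eta\ ,\qquad\E_t\Big|\rate\Big|\ge r-\eta\ .
\end{align}
If the $k_j$ are linearly independent, $H_{SE}$ can be chosen non-resonant.
\end{lemma}

It suffices to attain the two terms of $\varepsilon$ separately, since the larger one is at least $\varepsilon/2$. We will repeatedly use that a function of period $T$ has mean absolute derivative at least $2(\max-\min)/T$.

\head{The logarithm and the fourth root:}
In the first two examples, $K=2$, $k_1=(1,0)$, $k_2=(0,1)$ and $w=\frac12N^{-1/2}$.

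For the first, let $\ket\Phi=(d-1)^{-1/2}\sum_{a=1}^{d-1}\ket{aa}$, $H_S=0$, $V'=\ket{00}\bra\Phi+\ket\Phi\bra{00}$ and $\sigma=(1-w)\proj0$. The two eigenvectors are $(\ket{00}\pm\ket\Phi)/\sqrt2$. The moving part rotates between $\ket{00}$ and $\ket\Phi$, so the entropy varies between $0$ and at least $w\ln(d-1)$, with period $\pi$. Thus
\begin{align}
J=1\ ,\qquad r\ge\frac2\pi\,w\ln(d-1)\ge\frac{\ln d}{2\pi\sqrt N}\ .
\end{align}

For the second, let $E'$ be trivial, $V'=0$ and $\ket{\phi_j}=\ket j$ for $j=1,2$. With $\ket+=(\ket1+\ket2)/\sqrt2$, put
\begin{align}
H_S=w^{-1/2}\proj1\ ,\qquad\sigma=(1-2w)\proj0+w\proj+\ .
\end{align}
At relative phase $\varphi$, the eigenvalues of $\sigma+w\tau$ on these three levels are $1-2w$ and $w(1\pm\cos(\varphi/2))$. The entropy varies by only $2w\ln2$, but it does so with the short period $2\pi\sqrt w$. Thus
\begin{align}
J=1\ ,\qquad r\ge\frac{2\ln2}\pi\sqrt w\ge cN^{-1/4}\ .
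\end{align}
This completes the proof of Theorem~\ref{thm:generic}, and of Theorem~\ref{thm:gaps} for $d=3$.

\head{Two large spins:}
Before the last construction, let us see the plateau in a familiar model. Let $d_E=d$, and let $H_{SE}$ be diagonal with energies $u_a+v_b+ab$ for $0\le a,b<d$, where the numbers $1,u_a,v_b$ are linearly independent over $\mathbb Q$. After absorbing local terms, the interaction is the Ising coupling $J_z\otimes J_z$, of norm at most $d^2/4$. The gaps are non-degenerate, because $ab+a'b'=ab'+a'b$ forces $a=a'$ or $b=b'$. This use of a quadratic function goes back to the theory of Sidon sets~\cite{et}. Start each spin in the uniform superposition, so that $\deff=d^2$.

Up to local unitaries, $X_{ab}=e^{-iabt}/d$. Consider $t=2\pi p/q$ with $p/q$ in lowest terms. If $q\le d/3$, then $X$ has rank at most $q$, and $\ent\le\ln(d/3)$. If $d\le q\le4d/3$, then $dX/\sqrt q$ is a submatrix of a unitary, so $\|\rho_S\|_\infty\le q/d^2$ and $\ent\ge\ln(3d/4)$. Between two consecutive fractions $p/q$ and $p'/q'$ of the first kind lie the reduced fractions $(lp+p')/(lq+q')$ with $l\ge1$, and one of these is of the second kind. There are $(3/\pi^2+o(1))Q^2$ reduced fractions in $[0,1)$ with denominator at most $Q$~\cite{hardy}. Hence, for all large $d$,
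\begin{align}
\E_t\Big|\rate\Big|\ge\Big(\frac{\ln(9/4)}{3\pi^3}-o(1)\Big)d^2\ge0.03\,\|\Hint\|_\infty\ .
\end{align}

\head{The plateau and its tail:}
We now combine these Ising phases with the fast rotation of the qutrit example. Let $d\ge4$ and $n=\lfloor(d-1)/3\rfloor\ge d/6$. Choose orthonormal vectors $\ket*$ and $\ket{i,a}$ of $S$, with $i\in\{0,1,2\}$ and $0\le a<n$. Let $\Pi$ project onto the span of the $\ket{i,a}$, and let $\Sigma=(\ket1\bra2+\ket2\bra1)\otimes\id_n$. With $\ell=2^{15}$, put $V'=0$ and
\begin{align}
w&=\frac1{4\ell}\min\Big\{1,\frac n{\sqrt N}\Big\}\ ,\qquad H_S=w^{-1/2}\proj1\otimes\id_n\ ,\\
\sigma&=\frac wn(\ell\,\Pi+\Sigma)+\big(1-(3\ell+1)w\big)\proj*\ .
\end{align}
Then $J=\sqrt{2\ell}$ is a constant.

The moving part has $K=4n^2$ levels, labelled by $h\in\{1,2\}$, $0\le x<2n$ and $0\le b<n$. They are the product vectors $\ket x_h\otimes\ket{h,b}_{E'}$, where $\ket x_h=\ket{0,x}$ for $x<n$ and $\ket x_h=\ket{h,x-n}$ for $x\ge n$. The angles are $\theta=(\xi,\gamma,\varphi,(\beta_x),(\lambda_{h,b}))$, and the integer vectors are defined by
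\begin{align}
k_{h,x,b}\cdot\theta=\xi xb+\beta_x+\lambda_{h,b}+\mathbf 1_{h=1}\big(\gamma x+\varphi\,\mathbf 1_{x\ge n}\big)\ .
\end{align}
The only non-zero component of $\nu$ is the one along $\varphi$, and it equals $w^{-1/2}$.

Let us check the hypotheses of Lemma~\ref{lem:build}. Clearly $w^2/K<1/N$. From the $\lambda$ and $\beta$ components of $k_{h,x,b}+k_{h',x',b'}$ we can read off the unordered pairs $\{(h,b),(h',b')\}$ and $\{x,x'\}$. The only other pair of labels that could give the same sum is thus obtained by exchanging $x$ and $x'$. If $x\ne x'$, the $\xi$ component then forces $b=b'$ and the $\gamma$ component forces $h=h'$. The exchange therefore returns the same pair.

It remains to show that $\E_\theta|\partial_\varphi s|\ge cw$. Let $D(t)=\frac1n\sum_{b<n}e^{ibt}$. We have $\tau=\tau_1+\tau_2$, where $n\tau_h$ has matrix elements $\frac14D(\xi(x-x'))$ in the basis $\ket x_h$, up to conjugation by a diagonal unitary. Call $\xi$ \emph{good} if
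\begin{align}
\Big|\frac\xi{2\pi}-\frac pq\Big|\le\frac1{10n^2}\qquad\text{for a reduced fraction with }n\le q\le\frac{3n}2\ .
\end{align}
These intervals are disjoint, and there are at least $cn^2$ of them modulo $1$. Hence $\xi$ is good with probability at least a positive constant.

Fix a good $\xi$. The points $b\xi/2\pi$ with $0\le b<n$ are separated modulo $1$ by at least $1/q-1/(10n)\ge1/(2n)$. The large sieve inequality~\cite{mv} states that if points $t_b$ are $\delta$-separated modulo $1$, and $x$ runs through $L$ consecutive integers, then the matrix $(e^{2\pi ixt_b})$ has squared operator norm at most $L+1/\delta$. Here this bound is $4n$, so $\|n\tau_h\|_\infty\le1$. On the range of $\Pi$ we can therefore write
\begin{align}
\sigma+w\tau=\frac wn(\ell\,\Pi+T)\ ,\qquad T=\Sigma+n\tau\ ,\qquad\|T\|_\infty\le3\ .
\end{align}

View $T$ as a $3\times3$ block matrix. Only $T_{10}$ and $T_{01}=T_{10}^\dagger$ depend on $\varphi$, and $T_{10}$ is proportional to $e^{i\varphi}$. Thus $\tr T$ and $\tr T^2$ do not depend on $\varphi$. Since $T_{21}=\id_n$, the part of $\tr T^3$ that depends on $\varphi$ is $6\re\tr(T_{10}T_{02})=6\re(e^{i\varphi}G)$, where
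\begin{align}
G=\frac1{16}\sum_{l=1}^{2n-1}\min\{l,2n-l\}\,|D(l\xi)|^2\,e^{il\gamma}\ .
\end{align}
The angle $q\xi$ is within $1/n$ of a multiple of $2\pi$, so $|D(q\xi)|^2\ge\cos^2\frac12\ge\frac12$. The Fourier coefficient with $l=q$ then shows that
\begin{align}\label{eq:G}
\E_\gamma|G|\ge n/64\ .
\end{align}

Now expand $t\ln t$ to third order around $t=\ell$. The third derivative at $\ell$ is $-1/\ell^2$, and the fourth is at most $16/\ell^3$ on $[\ell-3,\ell+3]$. Summing over the $3n$ eigenvalues of $T$ gives
\begin{align}
\Big|s(\theta)-s_0-\frac w{n\ell^2}\re(e^{i\varphi}G)\Big|\le\frac{162\,w}{\ell^3}\ ,
\end{align}
where $s_0$ does not depend on $\varphi$. Using~\eqref{eq:G}, we obtain for every good $\xi$
\begin{align}
\E_{\gamma,\varphi}|\partial_\varphi s|\ge\frac{2w}{\pi\ell^2}\Big(\frac1{64}-\frac{162}\ell\Big)\ge\frac w{64\pi\ell^2}\ .
\end{align}
Hence $r=w^{-1/2}\,\E_\theta|\partial_\varphi s|\ge c\sqrt w$, which is of order $\min\{1,(d^2/N)^{1/4}\}$. Lemma~\ref{lem:build} completes the proof of Theorem~\ref{thm:gaps}.

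\section*{Discussion}

We have found the largest time-averaged entropy rate that is compatible with given values of $d_S\ge3$ and $N$, both for non-degenerate gaps and for non-resonant Hamiltonians. The time scale is set by $\Hint$ alone, as it is for the random states of~\cite{hw}. The two classes of Hamiltonians give identical formulas for the temporal variance of every expectation value. Yet the effective dimensions at which they guarantee a low entropy rate are exponentially far apart.

Our bounds concern the coupling that drives the evolution. The maximum over all couplings, which is taken in~\cite{hw}, cannot be moved inside the time average. Indeed, for a pure state this maximum is twice the standard deviation of $\ln\rho_S$ in the state $\rho_S$~\cite{bravyi}, and the stationary part in Lemma~\ref{lem:build} realizes any constant marginal with arbitrarily large $\deff$.

Like~\eqref{eq:lpsw}, our results are about infinite times, and do not say how long one has to wait. We have not optimized the constants, and the one in the last construction is very small. We also leave open the optimal rate when resonances are excluded only up to some fixed higher order.

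\section*{Appendix}

\head{Proof of Lemma~\ref{lem:strip}.}
By duality it suffices to bound $G'(0)$, where $G(\alpha)=\E[\bar v\,g(\alpha)]$ and $\|v\|_{L^2}=1$. The function $G$ is bounded and continuous on the strip, and analytic in its interior.

In case (a), the three-lines theorem gives $|G|\le b$ on the strip. Cauchy's estimate on the unit disc then gives $|G'(0)|\le b$.

In case (b), apply the three-lines theorem to $G(\alpha)/(1+\alpha)$ on $0\le\re\alpha\le1$, and to $G(\alpha)/(1-\alpha)$ on $-1\le\re\alpha\le0$. These functions are bounded by $\sqrt2\,a$ on the middle line and by $\sqrt2\,b$ on the outer lines. Hence
\begin{align}
|G(\alpha)|\le\sqrt2\,(1+|\alpha|)\,a\,(b/a)^{|\re\alpha|}\ .
\end{align}
On the circle of radius $(1+\ln(b/a))^{-1}$ around zero this is at most $2\sqrt2\,e\,a\le8a$, and Cauchy's estimate gives the claim.\qed

\head{Proof of Lemma~\ref{lem:powers}.}
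We use the standard comparison of matrix elements in two eigenbases; see, e.g.,~\cite{kittaneh}. Let $\psi(x)=x|x|^\alpha$ for real $x\ne0$ and $\psi(0)=0$. Put $\kappa_0=2+|\im\alpha|\le\kappa/2$. For real $x,x'$ we have
\begin{align}
|\psi(x')-\psi(x)|&\le\kappa_0|x'-x|&&\text{if }\re\alpha=0\ ,\label{eq:s0}\\
|x|\,|\psi(x')-\psi(x)|&\le\kappa_0|x'-x|&&\text{if }\re\alpha=-1\ ,\label{eq:sm}\\
|\psi(x')-\psi(x)|&\le\kappa_0|x'-x|\,(|x|+|x'|)&&\text{if }\re\alpha=1\ .\label{eq:sp}
\end{align}
The first and third bounds follow from $\psi'(x)=(1+\alpha)|x|^\alpha$. For the second, write
\[
|x|\big(\psi(x')-\psi(x)\big)=\big(|x'|\psi(x')-|x|\psi(x)\big)+\big(|x|-|x'|\big)\psi(x')\ ,
\]
and note that $|\psi|\le1$ and that $|x|\psi(x)$ has Lipschitz constant at most $1+|\im\alpha|$.

Now let
\[
\hat X=\begin{pmatrix}0&X\\X^\dagger&0\end{pmatrix},\qquad\tilde Z=\begin{pmatrix}0&Z\\0&0\end{pmatrix},\qquad\Psi=\psi(\hat X')-\psi(\hat X)\ ,
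\]
with $\hat X'$ defined in the same way as $\hat X$. The diagonal blocks of $\Psi$ vanish, and its upper right block is $\Delta$. Put $\delta=\|\hat X'-\hat X\|_2=\sqrt2\,\|X'-X\|_2$. If $\hat X\ket{u_a}=x_a\ket{u_a}$ and $\hat X'\ket{v_b}=x_b'\ket{v_b}$, then
\[
\bra{u_a}\Psi\ket{v_b}=\big(\psi(x_b')-\psi(x_a)\big)\langle u_a|v_b\rangle\ ,\qquad
\bra{u_a}(\hat X'-\hat X)\ket{v_b}=(x_b'-x_a)\langle u_a|v_b\rangle\ .
\]
Thus~\eqref{eq:s0} gives $\|\Psi\|_2\le\kappa_0\delta$, which implies~\eqref{eq:p0}. Likewise~\eqref{eq:sm} gives $\|\hat X\Psi\|_2\le\kappa_0\delta$ and, with the two bases in the other order, $\|\Psi\hat X\|_2\le\kappa_0\delta$. These two matrices contain the blocks $X^\dagger\Delta$ and $\Delta X^\dagger$, which implies~\eqref{eq:pm}. Finally,~\eqref{eq:sp} and Cauchy--Schwarz give
\[
|\langle Z,\Delta\rangle|=|\langle\tilde Z,\Psi\rangle|\le\kappa_0\delta\big(\|\hat X\tilde Z\|_2+\|\tilde Z\hat X'\|_2\big)=\kappa_0\delta\big(\|X^\dagger Z\|_2+\|ZX'^\dagger\|_2\big)\ ,
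\]
which implies~\eqref{eq:pp}.\qed

\head{Proof of Lemma~\ref{lem:build}.}
Let $\ket\chi$ be a purification of $\sigma/(1-w)$ on $SE''$. Put $\mu=\bra\chi H_S\ket\chi$ and $\ket\zeta=(H_S-\mu)\ket\chi$, which is orthogonal to $\ket\chi$. The operator $V''=-\ket\zeta\bra\chi-\ket\chi\bra\zeta$ satisfies
\begin{align}
(H_S\otimes\id+V'')\ket\chi=\mu\ket\chi\ ,\qquad\|V''\|_\infty^2=\langle\zeta|\zeta\rangle\le2\tr(\sigma H_S^2)\ .
\end{align}
Let $E$ be the direct sum of $E'$ and $L$ copies of $E''$, and let
\[
H_0=H_S\otimes\id_E+V'\oplus V''\oplus\dots\oplus V''\ .
\]
Its interaction term has norm at most $J$. With $\ket{\chi_l}$ the copy of $\ket\chi$ in the $l$-th summand, take the initial state
\begin{align}
\sqrt{\frac wK}\sum_{j=1}^K\ket{\phi_j}+\sqrt{\frac{1-w}L}\sum_{l=1}^L\ket{\chi_l}\ .
\end{align}
Choose $L$ so that $w^2/K+1/L\le1/N$. Since the summands of $E$ are orthogonal, the vectors $\ket{\chi_l}$ contribute exactly $\sigma$ to $\rho_S$, whatever their phases.

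Extend the $\ket{\phi_j}$ and $\ket{\chi_l}$ to an orthonormal eigenbasis of $H_0$. We define $H_{SE}$ by keeping this basis and perturbing the eigenvalues. Replace $\nu$ by a nearby vector $\nu'$, so that $\ket{\phi_j}$ has energy $k_j\cdot\nu'$, and move each remaining eigenvalue slightly. Do this in such a way that the components of $\nu'$ and the remaining eigenvalues are together linearly independent over $\mathbb Q$. By the hypothesis on the $k_j$, the spectrum of $H_{SE}$ is then simple and has non-degenerate gaps. It is non-resonant if the $k_j$ are linearly independent. In either case $\deff\ge N$. We count $H_{SE}-H_0$, which can be made arbitrarily small, as part of $\Hint$.

Under $H_{SE}$ we have $\rho_S(t)=\sigma+w\tau(-\nu't)$, and the angles $-\nu't$ are equidistributed. Since $s$ is continuously differentiable,
\begin{align}
\E_t\Big|\rate\Big|=\E_\theta|\nu'\cdot\nabla s(\theta)|\ ,
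\end{align}
which tends to $r$ as $\nu'\to\nu$.\qed

\end{document}
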